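\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{cor}[theorem]{Corollary}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{definition}{Definition}
\newtheorem*{theorem*}{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bz}{\mathbf{z}}
\newcommand{\bh}{\mathbf{h}}
\newcommand{\cK}{\mathcal{K}}
\newcommand{\cP}{\mathcal{P}}
\DeclareMathOperator{\spn}{span}

\title{PowerMLP and KAN: A Short Proof of Equivalence}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
PowerMLP was proposed by Qiu et al.\ as a fast replacement for the Kolmogorov-Arnold Network (KAN). Their main theoretical result says that each network can represent the other. Existing proofs of such conversions either calculate explicit spline coefficients or quote a structure theorem from spline theory. We obtain both directions from one triangular identity, which follows from the B-spline recursion by a single line of algebra. The proof is self-contained and takes about a page. It gives the inclusion of PowerMLP in KAN exactly as stated. The opposite inclusion is false as printed. We prove it for the layers that the original proof constructs, which have a matrix after the activation, and with corrected size bounds. Separate counterexamples show that the corrections are necessary. In particular, for every even order there is a two-layer KAN that no PowerMLP without this matrix represents, whatever its size.
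\end{abstract}

\section{Introduction}

A natural way to compare two neural architectures is to convert each into the other. The Kolmogorov-Arnold Network (KAN) of \citet{liu} has on every edge a spline plus a multiple of a fixed basis function $b$. The PowerMLP of \citet{qiu} keeps $b$ and replaces the splines by the activation $\sigma_k(x)=\max(0,x)^k$. Let $\cK$ and $\cP$ denote the two function classes, indexed by depth $d$, width $w$, order $k$, grid size $G$ and number $p$ of nonzero parameters. The main result of \citet[Theorems 2 and 6]{qiu} is the pair of inclusions
\begin{align}
\cK_{d,w,k,G,p}&\subset\cP_{d,w^2(G+k),k,p}&&\text{over }\R^n,\label{eq:claim1}\\
\cP_{d,w,k,p}&\subset\cK_{2d,2w,k,2,\mathcal O(kp)}&&\text{over }[-E,E]^n.\label{eq:claim2}
\end{align}

Their proof rests on three coefficient formulas: one for a B-spline in terms of $\sigma_k$, and two for affine functions and $\sigma_k$ in terms of B-splines. None of these formulas has to be found. A shift of $\sigma_k$ is very easy to expand in B-splines, and the expansions at successive knots form a triangular system. The two families therefore have the same span. Reading this equality of spans from left to right and from right to left gives the two conversions.

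We prove \eqref{eq:claim2} at full strength in Theorem~\ref{th:p2k}. Inclusion \eqref{eq:claim1} cannot be proved as printed, because it is false. The original proof writes a KAN layer as $\alpha b(\bx)+\beta\sigma_k(\omega\bx+\gamma)$ and then moves the matrix $\beta$ into the next layer. That step fails, since the next layer also applies the nonlinear function $b$ to its input. In Theorem~\ref{th:k2p} we keep $\beta$. We then obtain depth $d$, width $w^2(G+k)$ and no additional trainable parameters, as long as the edges are evaluated within their grid ranges. On all of $\R^n$ the width becomes $w^2(G+2k+1)$, and if every nonzero entry is counted, $p$ becomes $\mathcal O(kp)$. Proposition~\ref{prop:no}, which the conversions do not use, shows that none of these changes can be avoided in general.

\section{Related Work}

\noindent{\bf Spline Theory.}
\citet{cs} proved that B-splines form a basis of the space of smooth piecewise polynomials. The identity that we use is classical: it is the one-sided form of the identity of \citet{marsden}, which \citet{deboor} traces back to Popoviciu. \citet{dh} derive it, and then the basis theorem, from the B-spline recursion. We take from their treatment the idea of regrouping a sum by means of the recursion.

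\medskip
\noindent{\bf Conversions between KAN and MLP.}
Apart from \citet{qiu}, the closest work is that of \citet[Theorems 3.2 and 3.3]{wang}, who give both conversions for networks without $b$. The width $w^2(G+2k+1)$ is theirs, as is the observation that counting breakpoints makes it sharp for one layer. \citet{actor} and \citet{southworth} view the conversion as a change of basis, quoting the basis theorem. The latter also compute the matrix that expresses B-splines through shifts of $\sigma_k$, and note its triangular form for uniform knots. \citet{ni} quote the classical expansion of a B-spline and count the parameters of the resulting MLP. We wire the networks as Wang et al.\ and Qiu et al.\ do.

\medskip
\noindent{\bf This Proof vs.\ Earlier Proofs.}
The saving is in the spline theory, which is where the work lies.
(1) Qiu et al.\ need an induction on a sum of rational expressions in the knots, a second induction for affine functions, a quoted partition of unity, and a further calculation for $\sigma_k$. We need the one-line calculation \eqref{eq:line}.
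(2) A proof through the basis theorem depends on the proof of that theorem. Starting from the recursion, this goes through the two-sided Marsden identity, linear independence, and a dimension count for piecewise polynomials. We prove the one-sided identity directly and invert a triangular matrix, so that derivatives and the space of piecewise polynomials never enter.
(3) The other conversions cited above omit $b$, whereas we keep it in every layer.

\section{Preliminaries}

\subsection{Spline Function}

\begin{definition}[B-spline]
For strictly increasing knots $(t_j)$, let $B_{j,0}$ be the indicator function of $[t_j,t_{j+1})$, and for $k\ge1$ let
\begin{equation}\label{eq:rec}
B_{j,k}(x)=\frac{x-t_j}{t_{j+k}-t_j}B_{j,k-1}(x)+\frac{t_{j+k+1}-x}{t_{j+k+1}-t_{j+1}}B_{j+1,k-1}(x).
\end{equation}
A $(k,G)$-grid is a sequence $t_{-k}<\dots<t_{G+k}$, and its range is $[t_0,t_G]$. A $(k,G)$-spline is a function $\sum_{i=-k}^{G-1}c_iB_{i,k}$ with real coefficients $c_i$.
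\end{definition}

It is immediate from \eqref{eq:rec} that $B_{j,k}$ vanishes outside $[t_j,t_{j+k+1})$, and also at $t_j$ when $k\ge1$. For convenience we continue every grid to the right, in any way, so that $t_j\to\infty$. This does not change its $(k,G)$-splines.

\subsection{Kolmogorov-Arnold Networks}

Fix an order $k\ge1$ and let $b(x)=x/(1+e^{-x})$. A KAN is a composition of layers. The $q$-th output of a layer is $\sum_r\phi_{q,r}(x_r)$, where each edge function has the form
\[
\phi(x)=u\,b(x)+v\sum_{i=-k}^{G-1}c_iB_{i,k}(x).
\]
Every edge has its own grid and its own $G+k+2$ parameters $u,v,c_i$. The depth is the number of layers, and the width is the largest dimension of a layer's input or output.\footnote{Qiu et al.\ leave the final output out of the width. This makes no difference for scalar outputs, and Theorem~\ref{th:p2k} holds under either convention.} We write $\cK_{d,w,k,G,p}$ for the functions on $\R^n$ computed with depth at most $d$, width at most $w$ and at most $p$ nonzero parameters.

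\section{Equivalence of PowerMLP and KAN}\label{sec:main}

Section~\ref{sec:def} defines PowerMLP. Sections~\ref{sec:k2p} and~\ref{sec:p2k} give the two conversions, and Section~\ref{sec:no} explains why \eqref{eq:claim1} has to be corrected. Appendix~\ref{app} contains the proofs.

\subsection{PowerMLP}\label{sec:def}

\begin{definition}[PowerMLP]
A \emph{mixed PowerMLP} is a composition of layers
\begin{equation}\label{eq:layer}
\bx\mapsto\alpha\,b(\bx)+\beta\,\sigma_k(\omega\bx+\gamma),
\end{equation}
except that its last layer may be an affine map $\bx\mapsto\omega\bx+\gamma$. Here $\alpha,\beta,\omega$ are matrices, $\gamma$ is a vector, and $b$ and $\sigma_k$ act on each coordinate. The network is \emph{plain} if its last layer is affine and every $\beta$ is the identity, in which case $\beta$ is not counted among the parameters.
\end{definition}

We call the coordinates of $\sigma_k(\omega\bx+\gamma)$ \emph{units}, and require the width to bound the number of units in each layer as well. The plain and mixed classes are denoted by $\cP_{d,w,k,p}$ and $\cP^+_{d,w,k,p}$. Plain networks are those of Definition~3 in \citet{qiu}. Mixed layers are those built in their proof of \eqref{eq:claim1}.

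\subsection{From KAN to PowerMLP}\label{sec:k2p}

Both conversions come from the following lemma.

\begin{lemma}[Equal Spans]\label{lem}
Let $k\ge1$ and $i<N$. As functions of $x\in(-\infty,t_N]$,
\[
\spn\{B_{j,k}(x):i\le j<N\}=\spn\{\sigma_k(x-t_j):i\le j<N\}.
\]
\end{lemma}

Read from left to right, the lemma lets us replace each spline by one unit per knot.

\begin{theorem}[PowerMLP Represents KAN]\label{th:k2p}
Every KAN in $\cK_{d,w,k,G,p}$ equals a mixed PowerMLP of depth at most $d$ and width at most
\begin{enumerate}
\item[(i)] $w^2(G+k)$, on all inputs for which no edge is evaluated to the right of its grid range;
\item[(ii)] $w^2(G+2k+1)$, on all of $\R^n$.
\end{enumerate}
In both cases $\omega$ and $\gamma$ depend only on the shape and the grids of the KAN, while $\alpha$ and $\beta$ are fixed linear functions of $G+k+1$ numbers per edge. Thus no trainable parameters are added. If all nonzero entries are counted instead, then
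\[
\cK_{d,w,k,G,p}\subset\cP^+_{d,\,w^2(G+2k+1),\,k,\,3(k+2)p}\quad\text{over }\R^n.
\]
\end{theorem}

The first way of counting, with $\omega$ and $\gamma$ frozen and every edge charged in full, is the one used in the proof of Qiu et al.

\begin{cor}\label{cor:strict}
Over $\R^n$, the functions computed by KANs form a proper subset of those computed by mixed PowerMLPs.
\end{cor}

\subsection{From PowerMLP to KAN over Intervals}\label{sec:p2k}

Read from right to left, Lemma~\ref{lem} shows that on a bounded interval one edge can compute $\sigma_k$ or any affine function. Two KAN layers then suffice for a layer \eqref{eq:layer}.

\begin{theorem}[KAN Represents PowerMLP]\label{th:p2k}
For every $E>0$,
\[
\cP_{d,w,k,p}\ \cup\ \cP^+_{d,w,k,p}\ \subset\ \cK_{2d,\,2w,\,k,\,2,\,2(k+4)p}\quad\text{over }[-E,E]^n.
\]
\end{theorem}

This contains \eqref{eq:claim2} with an explicit constant, however sparse the network is. Together with Theorem~\ref{th:k2p}(ii), it gives the equivalence.

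\begin{cor}\label{cor:same}
Over $[-E,E]^n$, KANs and mixed PowerMLPs compute exactly the same functions.
\end{cor}

\subsection{Comparison with the Printed Statement}\label{sec:no}

Theorem~\ref{th:k2p} differs from \eqref{eq:claim1} in the matrix $\beta$, in the width over $\R^n$, and in the count of nonzero entries. The next proposition accounts for each difference.

\begin{prop}[The Corrections Are Necessary]\label{prop:no}
Let the input and output be scalar.
\begin{enumerate}
\item[(a)] For $k\ge2$ and $d\ge1$, a KAN of depth $d$ computes $x^{k^d}$ on $[0,1]$, but no plain PowerMLP of depth at most $d$ does.
\item[(b)] A KAN of depth $2$ computes $b(x/2)$ on $[-E,E]$. If $k$ is even, then no plain PowerMLP, of any depth or width, agrees with $b(x/2)$ on a nonempty open interval.
\item[(c)] For representation over $\R$ by a mixed PowerMLP of depth $1$, some one-edge KAN needs $G+2k+1$ units, and some one-edge KAN with $p=2$ needs $k+2$ nonzero entries in $\beta$.
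\end{enumerate}
\end{prop}

By (b), for even $k$ Corollaries~\ref{cor:strict} and~\ref{cor:same} also fail for plain networks, which is how they are stated in \citet[Corollaries 3 and 7]{qiu}. What plain networks can always do is approximate, at a size that does not depend on the accuracy.

\begin{prop}[Plain Networks]\label{prop:plain}
Every function in $\cK_{d,w,k,G,p}$ is a uniform limit on $\R^n$ of plain PowerMLPs of depth at most $2d$ and width at most $w^2(G+2k+1)+2w$.
\end{prop}

\section{Conclusion}

B-splines and shifts of $\sigma_k$ are related by a triangular matrix, and this fact alone converts KAN and PowerMLP into each other. The conversion to KAN holds as originally stated. The conversion from KAN holds once each layer keeps a matrix after its activation.

\medskip
\noindent{\bf Limitations and Future Work.}
For odd $k\ge3$, Proposition~\ref{prop:no}(a) refutes \eqref{eq:claim1}, but we do not know whether plain PowerMLPs of greater depth can represent every KAN exactly. The lower bounds in Proposition~\ref{prop:no}(c) concern a single edge, and deeper networks may allow smaller widths.

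\appendix
\section{Proofs of Section \ref{sec:main}}\label{app}

The first two subsections are the entire proof of the equivalence.

\subsection{Proofs of Section \ref{sec:k2p}}

\begin{proof}[Proof of Lemma~\ref{lem}]
We claim that for every $i$ and every $x\in\R$,
\begin{equation}\label{eq:id}
\sigma_k(x-t_i)=\sum_{j\ge i}(t_{j+1}-t_i)\cdots(t_{j+k}-t_i)\,B_{j,k}(x).
\end{equation}
Translate so that $t_i=0$, and call the right side $F_k(x)$. The sum is finite at each $x$, and $F_0=\sum_{j\ge i}B_{j,0}$ is the indicator function of $[0,\infty)$. When \eqref{eq:rec} is inserted into $F_k$, the terms $j$ and $j-1$ give $B_{j,k-1}$ the coefficient
\begin{equation}\label{eq:line}
t_{j+1}\cdots t_{j+k-1}\cdot\frac{t_{j+k}(x-t_j)+t_j(t_{j+k}-x)}{t_{j+k}-t_j}=t_{j+1}\cdots t_{j+k-1}\cdot x.
\end{equation}
This is also right for $j=i$, since the missing term $j-1$ would carry the factor $t_i=0$. Hence $F_k=xF_{k-1}=\dots=x^kF_0$, which is \eqref{eq:id}.

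For $x\le t_N$, the terms with $j\ge N$ vanish. The identities \eqref{eq:id} at the knots $t_i,\dots,t_{N-1}$ then express the second family in the lemma through the first by a triangular matrix with positive diagonal. Such a matrix is invertible.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:k2p}]
Lemma~\ref{lem} with $N=i+k+2$ gives numbers $a_{ij}$ such that, for $x\le t_{i+k+2}$,
\begin{equation}\label{eq:B}
B_{i,k}(x)=\sum_{j=i}^{i+k+1}a_{ij}\,\sigma_k(x-t_j).
\end{equation}
On $[t_{i+k+1},\infty)$ both sides are polynomials, the left one being zero. They agree on an interval, so \eqref{eq:B} holds on all of $\R$. With $a_{ij}=0$ for the remaining $j$, the edge from input $r$ to output $q$ therefore computes
\[
u\,b(x_r)+\sum_{j=-k}^{G+k}\Big(\sum_i vc_i\,a_{ij}\Big)\sigma_k(x_r-t_j).
\]
Set $\alpha_{q,r}=u$. For each $j$, create the unit $\sigma_k(x_r-t_j)$ and put its coefficient in row $q$ of $\beta$. Doing so for each of the at most $w^2$ edges turns a KAN layer into a layer \eqref{eq:layer}, which proves (ii). The units with $j\ge G$ vanish when $x_r\le t_G$, and deleting them proves (i).

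The entries of $\alpha$ and $\beta$ are linear in the $G+k+1$ numbers $u,vc_i$ of each edge. Finally, delete the units with coefficient zero. A nonzero $u$ accounts for one entry, and a nonzero $c_i$ for at most $k+2$ units, each with one entry in each of $\omega,\gamma,\beta$. The total is at most $3(k+2)p$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:strict}]
The inclusion is Theorem~\ref{th:k2p}(ii). When all inputs tend to $-\infty$, the first layer of a KAN tends to $0$. The later layers are continuous by \eqref{eq:B}, so the KAN has a finite limit. The PowerMLP $\bx\mapsto x_1$ does not.
\end{proof}

\subsection{Proofs of Section \ref{sec:p2k}}

\begin{proof}[Proof of Theorem~\ref{th:p2k}]
Factor each layer \eqref{eq:layer} as
\begin{equation}\label{eq:factor}
\bx\ \longmapsto\ (\bx,\by)=(\bx,\ \omega\bx+\gamma)\ \longmapsto\ \alpha\,b(\bx)+\beta\,\sigma_k(\by).
\end{equation}
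By continuity, some $M>0$ bounds the absolute values of all coordinates in the network for inputs in $[-E,E]^n$. Take the $(k,2)$-grid $t_j=(j-1)M$, so that $(t_0,t_1,t_2)=(-M,0,M)$. By Lemma~\ref{lem} with $i=-k$ and $N=2$, its splines on $[-M,M]$ are the linear combinations of
\[
(x-t_{-k})^k,\ \dots,\ (x-t_0)^k\quad\text{and}\quad\sigma_k(x).
\]
The first $k+1$ functions form a basis of the polynomials of degree at most $k$, because their coefficient matrix $\big(\binom kl(-t_j)^l\big)_{j,l}$ is a Vandermonde matrix with rescaled columns. So on $[-M,M]$ an edge can compute any affine function, any multiple of $\sigma_k$, or any multiple of $b$. Both maps in \eqref{eq:factor} are therefore KAN layers, with each bias placed on one incoming edge, and so is an affine last layer. The depth is at most $2d$ and the width at most $2w$.

To count parameters, copy $x_r$ only if column $r$ of $\alpha$ is nonzero, and use $y_q$ only if row $q$ of $(\omega,\gamma)$ is nonzero. Each nonzero parameter then accounts for its own edge and at most one more: the edge copying $x_r$ for an entry of $\alpha$, and, in a plain network, the edge $\sigma_k(y_q)$ for an entry of $\omega$ or $\gamma$. This leaves at most $2p$ nonzero edges, each with $k+4$ parameters.
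\end{proof}

\subsection{Proofs of Section \ref{sec:no}}

Part (b) of Proposition~\ref{prop:no}, and nothing else in this paper, uses the following special case of Theorem~3 of \citet{ax}.

\begin{theorem*}[Ax]
Let $f_1,\dots,f_J$, with $J\ge1$, be real-analytic on an open interval, and suppose that no nontrivial rational linear combination of them is constant. Then the field $\R(f_1,\dots,f_J,e^{f_1},\dots,e^{f_J})$ has transcendence degree at least $J+1$ over $\R$.
\end{theorem*}

\begin{proof}[Proof of Proposition~\ref{prop:no}]
As shown in the proof of Theorem~\ref{th:p2k}, one edge can compute $x^k$, $x/2$ or $b(x)$ on a bounded interval. Composing such edges gives the KANs in (a) and (b). Given a plain PowerMLP and an open interval, we can shrink the interval, one unit at a time, until each argument of $\sigma_k$ is either positive throughout or nonpositive throughout. On this interval $I$, each $\sigma_k$ can be replaced by the $k$-th power or by $0$.

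\medskip
\noindent{\bf Part (a).}
After the replacement, the network is real-analytic on $\R$. It has at most $d-1$ nonlinear layers and $|b(y)|\le|y|$, so it is $\mathcal O(|x|^{k^{d-1}})$ as $|x|\to\infty$. If it agreed with $x^{k^d}$ on $I$, it would do so on $\R$, contradicting this bound.

\medskip
\noindent{\bf Part (b).}
Let $s(y)=1/(1+e^{-y})$, and suppose that the network equals $b(x/2)$ on $I$. List its input and hidden coordinates in order of evaluation as $h_0=x,h_1,\dots,h_N$. For suitable real constants, on $I$ we have
\begin{gather}
h_m=\sum_{i<m}\alpha_{mi}\,h_i\,s(h_i)+\Big(\gamma_m+\sum_{i<m}\omega_{mi}h_i\Big)^k\qquad(1\le m\le N),\label{eq:h}\\
\gamma+\sum_{i}\omega_ih_i=\frac x2\,s\Big(\frac x2\Big).\label{eq:out}
\end{gather}

\noindent\emph{Step 1: Replacing the sigmoids by numbers.}
Let $\Lambda:\R[x]\to\R$ be linear with $\Lambda(1)=1$. Define polynomials $h^\Lambda_m$ by $h^\Lambda_0=x$ and the recursion \eqref{eq:h}, with the number $s(\Lambda h_i^\Lambda)$ in place of $s(h_i)$. We claim that
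\begin{equation}\label{eq:transfer}
\gamma+\sum_i\omega_ih_i^\Lambda=\frac x2\,s\Big(\frac{\Lambda x}2\Big).
\end{equation}

Let $g_1=x,g_2,\dots,g_J$ be, in order, those $h_m$ that do not lie in $\R+\sum_{i<m}\mathbb Qh_i$. No nontrivial rational combination of them is constant. Choose an even integer $D>0$ such that every $h_m$ is a constant plus an integer combination of the $g_j/D$. Only the $g_j$ among $h_0,\dots,h_m$ occur in this combination. Put $\theta_j=e^{g_j/D}$, and let $R_j$ be the ring of functions
\[
P(x,\theta_1,\dots,\theta_j)/Q(\theta_1,\dots,\theta_j),
\]
where $P$ and $Q$ are real polynomials and $Q>0$ on $(0,\infty)^j$. If $h$ is a constant plus an integer combination of $g_1/D,\dots,g_j/D$, then $e^{-h}$ and $s(h)$ lie in $R_j$. By \eqref{eq:h}, each $h_m$ is a polynomial in $x$ and the $s(h_i)$ with $i<m$. Hence $h_m\in R_J$ for all $m$, and $g_j\in R_{j-1}$ for all $j$.

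In particular, all $g_j$ lie in $\R(x,\theta_1,\dots,\theta_J)$. Ax's theorem with $f_j=g_j/D$ now shows that $x,\theta_1,\dots,\theta_J$ are algebraically independent. Substituting any positive numbers for the $\theta_j$ therefore defines a ring homomorphism $\pi:R_J\to\R[x]$ that fixes $\R[x]$. Since $g_j\in R_{j-1}$, we can choose these numbers successively so that $\pi\theta_j=\exp(\Lambda(\pi g_j)/D)$. For every $h$ as above, linearity and $\Lambda(1)=1$ give $\pi(e^{-h})=e^{-\Lambda\pi h}$, and so $\pi(s(h))=s(\Lambda\pi h)$. This covers every $h_m$ and also $x/2$. Applying $\pi$ to \eqref{eq:h} gives $\pi h_m=h_m^\Lambda$, and applying it to \eqref{eq:out} gives \eqref{eq:transfer}.

\medskip
\noindent\emph{Step 2: Comparing two rates of decay.}
Define polynomials $\bar h_m$ by $\bar h_0=x$ and the recursion \eqref{eq:h}, with $\bar s_i$ in place of $s(h_i)$, where $\bar s_i=s(\bar h_i)$ if $\bar h_i$ is constant and $\bar s_i=0$ otherwise. For $m\ge1$, $\bar h_m$ is a constant plus the $k$-th power of a real polynomial. As $k$ is even, it is either constant or of degree at least $2$ with positive leading coefficient. Hence there is a $T$ such that $\bar h_m'(T)\ge1$ for every nonconstant $\bar h_m$, including $\bar h_0$.

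Take $\Lambda f=f(0)-\tau f'(T)$ and let $\tau\to\infty$. All the polynomials involved have degree at most $k^N$. We show by induction that, coefficient by coefficient,
\begin{equation}\label{eq:rate}
h_m^\Lambda=\bar h_m+\mathcal O(\tau^me^{-\tau}).
\end{equation}
This is clear for $m=0$. If it holds for $i$, then $\Lambda h_i^\Lambda=\Lambda\bar h_i+\mathcal O(\tau^{i+1}e^{-\tau})$. Here $\Lambda\bar h_i=\bar h_i$ if $\bar h_i$ is constant, and $\Lambda\bar h_i\le\bar h_i(0)-\tau$ otherwise. Since $s$ is Lipschitz and $0<s(y)<e^y$, in both cases $s(\Lambda h_i^\Lambda)=\bar s_i+\mathcal O(\tau^{i+1}e^{-\tau})$. Inserting these estimates for all $i<m$ into the recursion proves \eqref{eq:rate}.

Now compare the coefficients of $x$ in \eqref{eq:transfer}. By \eqref{eq:rate}, there is a constant $c$ with
\[
\tfrac12\,s(-\tau/2)=c+\mathcal O(\tau^Ne^{-\tau}).
\]
Letting $\tau\to\infty$ gives $c=0$. This is a contradiction, because $s(-\tau/2)\sim e^{-\tau/2}$.

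\medskip
\noindent{\bf Part (c).}
In \eqref{eq:B} we have $a_{ii}\ne0$, since it is a diagonal entry of the inverse of a triangular matrix. Taking $x$ large gives the polynomial relation $\sum_{j=i}^{i+k+1}a_{ij}(x-t_j)^k=0$. Any $k+1$ of these powers are independent by the Vandermonde argument above, so all $k+2$ coefficients are nonzero. Thus $B_{i,k}$, which is an edge with $p=2$, fails to be smooth at $k+2$ points. Likewise, for generic $c_i$ all the sums $\sum_ic_ia_{ij}$ with $-k\le j\le G+k$ are nonzero, and the spline fails to be smooth at $G+2k+1$ points. In a single layer with scalar input, each such point requires its own unit with a nonzero entry in $\beta$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:plain}]
By the proof of Theorem~\ref{th:k2p}, a KAN layer equals $\bz+\beta\bh$, where $\bz=\alpha b(\bx)$ and $\bh=\sigma_k(\omega\bx+\gamma)\ge0$. For $\lambda>0$, one plain layer computes $(\bz,-\bz,\lambda\bh)$, since $\lambda\sigma_k(y)=\sigma_k(\lambda^{1/k}y)$. A second plain layer computes
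\[
b(\bz)-b(-\bz)+\lambda^{-1}\beta\,b(\lambda\bh)=\bz+\beta\bh+\mathcal O(1/\lambda).
\]
The error is uniform in $\bx$, because $b(y)-b(-y)=y$ for all $y$ and $|b(y)-y|=y/(1+e^y)\le1$ for $y\ge0$. For the last KAN layer, use the exact affine map in place of this second layer. KAN layers are Lipschitz on their whole domain, since $b'$ is bounded and splines are continuous piecewise polynomials with compact support. The total error is therefore $\mathcal O(1/\lambda)$ uniformly on $\R^n$.
\end{proof}

\end{document}
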